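# A Single Forecast That Beats Least Squares in Every Contextual Portfolio Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Contextual portfolio models estimate expected returns from side information and then optimize. We ask whether the resulting decision can be improved out of sample, with finitely many observations, whatever the true market is. We study Gaussian mixture markets in which past regimes are recorded and the distribution of the side information is known. **Methodology/results:** With at least three side-information variables, we construct a forecast whose error has the same distribution of directions as the least-squares error and a stochastically smaller length. This one forecast reduces regret, in first-order stochastic dominance, for every compact feasible set and every given risk term. The result holds at every context, for any number of assets, and for all values of the unknown coefficients. With at least four variables, the return covariances may also be unknown. In a single regime, no such forecast exists with two or fewer variables, or when the Gaussian distribution of the side information is unknown. **Managerial implications:** Even in a correctly specified model, estimate-then-optimize can be improved without knowing the investor's constraints or risk aversion. The general construction is an existence proof, and its gain is very small.

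**Keywords:** Portfolio optimization, Contextual optimization, Admissibility, Stochastic dominance

## 1 Introduction

A contextual portfolio model forecasts returns from side information, such as interest rates and inflation, and passes the forecast to an optimizer. Wang et al. (manuscript) model returns and side information jointly by a Gaussian mixture (GM). They guard against estimation error with a robust counterpart, which outperforms the empirical model in their experiments. Their guarantee, like those of Yoon et al. (2025), bounds the out-of-sample loss in terms of given parameter errors. It leaves open the question behind the experiments: can the empirical solution be improved in every market?

Much of the existing theory suggests that it cannot. Lam (2021) shows that regularized and distributionally robust solutions are asymptotically no better than the empirical solution in second-order stochastic dominance. Elmachtoub et al. (2023) show that, in well-specified models, estimate-then-optimize asymptotically dominates decision-focused estimation. In finite samples without side information, Basu et al. (2021) prove that the empirical solution is admissible for a linear objective with Gaussian data over any compact set. That is, no other rule is always as good and sometimes better. Known improvements are tailored to a particular problem, typically an unconstrained quadratic one (Kan and Zhou, 2007; Davarnia and Cornuéjols, 2017), or are asymptotic (Lam and Wang, 2026).

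Our starting point is the ancillarity paradox of Brown (1990). When regressors are random with a known distribution, shrinking the estimated slopes can reduce the mean squared error of the estimated intercept. Also close to our work is Hwang (1985), who shows that under multivariate $t$ errors, shrinkage can improve all losses that increase with the Euclidean error.

Neither criterion controls portfolio regret, which depends on the direction of the error. If several assets are nearly tied, any change in their selection probabilities hurts in some nearby market. An improvement for all problems must therefore preserve these probabilities exactly at a tie, although the distortion caused by shrinkage depends on the unknown slopes. We overcome this by using the fact that some samples are more informative than others. We shrink on the less informative samples. On the more informative ones, we simulate the distortion and cancel it exactly.

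Our contributions are as follows.

1. With $d\ge3$ side-information variables, we construct one forecast that improves on least squares in all problems with an uncertain linear objective term and a compact feasible set. The improvement is in first-order stochastic dominance of the regret and holds in finite samples. To our knowledge, it is the first result of this kind.
2. We extend the result to unknown return covariances when $d\ge4$.
3. In a single regime, we show that no such improvement exists if $d\le2$, or if the Gaussian distribution of the side information is unknown.

Section 2 presents the model and Section 3 constructs the forecast. Section 4 gives the impossibility results and an explicit example, and Section 5 concludes. Technical estimates appear in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $\mathcal N(0,vI)$ is $\phi_v$, and $\Delta$ is the Laplacian, so that $\partial_v\phi_v=\frac12\Delta\phi_v$. For a unit vector $u$, let $P_u=I-uu^\top$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on dimensions.

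## 2 Contextual Portfolio Optimization with Estimated Returns

There are $n$ assets, $d$ side-information variables and $K$ regimes. Regime $k$ has probability $p^k>0$. In this regime, the side information $\tilde s$ has a Gaussian density $\varphi^k$ and the returns are

$$\tilde r=a^k+B^k\tilde s+\tilde\varepsilon,\qquad \tilde\varepsilon\sim\mathcal N(0,\Sigma^k),$$

where $\Sigma^k\succ0$ and $\tilde\varepsilon$ is independent of $\tilde s$. Every nondegenerate GM distribution has this form. We fix today's context $s$, and today's regime is hidden. The conditional mean return is

$$\mu=\sum_{k=1}^K\pi_k(a^k+B^ks),\qquad \pi_k=\frac{p^k\varphi^k(s)}{\sum_jp^j\varphi^j(s)}.$$

**Assumption 1.** *The weights $p^k$ and densities $\varphi^k$ are known. The coefficients $(a^k,B^k)$ are unknown and unrestricted. The investor has $N_k\ge d+1$ independent observations from each regime $k$, and $N=\sum_kN_k$.*

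For an i.i.d. sample with recorded regimes, we condition on the regime labels. Let $\bar r^k$ and $\bar s^k$ be the sample means in regime $k$, and let $\hat B^k$ be the least-squares slope matrix. The empirical forecast, which is also the maximum likelihood estimator, is

$$\hat\mu=\sum_k\pi_k\hat\mu^k,\qquad \hat\mu^k=\bar r^k+\hat B^k(s-\bar s^k).\tag{1}$$

A *forecast* is any function of the data with values in $\mathbb R^n$, possibly randomized. It is used in place of $\mu$ in the problem

$$\min_{w\in\mathcal W}\;-\mu^\top w+\mathsf c(w),\tag{2}$$

where $\mathcal W\subset\mathbb R^n$ is compact and $\mathsf c$ is a given continuous function. The long-only simplex with $\mathsf c(w)=\eta\,w^\top\Omega w$ gives the mean-variance problem of Wang et al., with the risk matrix $\Omega$ treated as given. Problem (2) also covers transaction costs, cardinality constraints, and bounded linear and integer programs.

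Fix any measurable rule for breaking ties. The *regret* $R(e)$ is the suboptimality in (2) of the decision computed from the forecast $\mu+e$. Call a Borel function $\ell$ *ray-monotone* if $t\mapsto\ell(te)$ is nondecreasing on $(0,\infty)$ for every $e$.

**Lemma 1** (Monotone Regret). *The regret $R$ is bounded and ray-monotone, and $R(e)\le\operatorname{diam}(\mathcal W)\|e\|$.*

*Proof of Lemma 1.* Let $F$ be the objective in (2). For $0\le t_1<t_2$, let $w_i$ minimize $F(w)-t_ie^\top w$. Then

$$F(w_1)-F(w_2)\le t_1e^\top(w_1-w_2),\qquad F(w_2)-F(w_1)\le t_2e^\top(w_2-w_1).$$

Multiplying these by $t_2$ and $t_1$, respectively, and adding gives $F(w_1)\le F(w_2)$. The second inequality with $t_1=0$ and $t_2=1$ gives the stated bound. Boundedness follows from compactness. □

**Definition 1.** A forecast $\check\mu$ *dominates $\hat\mu$ along rays* if, for all values of the unknown parameters and every bounded ray-monotone $\ell$,

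$$\mathbb E\,\ell(\check\mu-\mu)\le\mathbb E\,\ell(\hat\mu-\mu),$$

with strict inequality unless $\ell$ is constant on almost every open ray from the origin.

The expectations are over the historical returns, the historical contexts and any randomization. Today's context stays fixed.

## 3 A Universal Improvement of the Empirical Forecast

Throughout this section $d\ge3$, $q=Kn$ and $\nu=Nd+1$. Until Theorem 1, the covariances $\Sigma^k$ are known. For $u\in\mathbb R^d$ with $\|u\|\le1$, define

$$V_u=\begin{bmatrix}1&u^\top\\u&2I_d\end{bmatrix},\qquad\text{so that}\qquad\tfrac13I\preceq V_u\preceq\tfrac83I.\tag{3}$$

The *canonical experiment* $\mathcal E_\tau$ at scale $\tau$ has an unknown parameter $\Theta\in\mathbb R^{q\times d}$. A direction $u$ is uniform on the unit sphere of $\mathbb R^d$. Given $u$, the $q\times(1+d)$ matrix $(e,\,X-\Theta)$ has independent $\mathcal N(0,\tau^2V_u)$ rows. The investor sees $(X,u)$ but not the error $e$. A *correction* is a random vector $\zeta\in\mathbb R^q$ drawn from a distribution that depends only on $(X,u)$. Note that $e$ is independent of $(XP_u,u)$.

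The first step finds this experiment inside the data.

**Lemma 2** (Reduction). *From the data and independent randomization, the investor can generate an event $\mathcal A$ of positive probability and, on $\mathcal A$, variables $\mathcal F,\tau,u,X$ with the following properties. Conditional on $\mathcal A$ and $\mathcal F$:*

1. *$\tau$ has density $\nu\tau^{-\nu-1}$ on $[1,\infty)$;*
2. *$\hat\mu-\mu=Le$, where $L\in\mathbb R^{n\times q}$ is known, has rank $n$ and is determined by $\mathcal F$;*
3. *given $\tau$, the triple $(e,X,u)$ follows $\mathcal E_\tau$, with $\Theta$ determined by $\mathcal F$ and the true slopes.*

*Proof of Lemma 2.* Let $Z_k\in\mathbb R^{d\times N_k}$ contain the centered contexts of regime $k$. Put $W_k=Z_kZ_k^\top$ and $h_k=s-\bar s^k$. The design $(Z_k,h_k)_k$ has a continuous, positive density on the linear space defined by $Z_k\mathbf 1=0$.

We define a reference distribution for the design. Draw $\tau$ as in property 1 and $u$ uniformly. For each $k$, draw $\alpha_k$ uniformly from $[1,2]$, a uniformly random orthogonal matrix $O_k$, and $\Xi_k$ uniformly from

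$$\{\Xi\in\mathbb R^{d\times N_k}:\ \Xi\mathbf 1=0,\ I\preceq\Xi\Xi^\top\preceq2I\}.$$

This set has positive volume because $N_k\ge d+1$. All draws are independent. Let $\mathcal F=(\alpha_k,O_k,\Xi_k)_k$ and $F_k=(\Xi_k\Xi_k^\top)^{1/2}O_k$, and set

$$t_k^2=\frac{\tau^4}{\tau^2-1/(N_k\alpha_k^2)}\in[\tau^2,2\tau^2],\qquad Z_k=\frac{\Xi_k}{t_k},\qquad h_k=\frac{\alpha_k\tau^2}{t_k^2}F_ku.$$

The reference distribution has bounded support. We claim that it also has a bounded density. Given $\tau$, the vectors $g_k=W_k^{-1/2}h_k=(\alpha_k\tau^2/t_k)O_ku$ are independent of each other and of the $\Xi_j$, and they have uniform directions. The length $\|g_k\|=(\alpha_k^2\tau^2-1/N_k)^{1/2}$ is at least $1/2$, and its derivative in $\alpha_k$ is at least $1$. Hence $g_k$ has density at most $C$.

Now change variables from $\Xi_k$ to $Z_k$ with $g_k$ fixed, and then from $g_k$ to $h_k$ with $Z_k$ fixed. These linear maps multiply the density by at most $t_k^{(N_k-1)d}$ and $t_k^d$. The density of the design given $\tau$ is therefore at most $C\tau^{Nd}$, which is integrable against $\nu\tau^{-\nu-1}$. This proves the claim.

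It follows that the true design distribution is a mixture in which the reference distribution has positive weight. Let $\mathcal A$ be the event that the design comes from this component. The investor draws the component indicator, and on $\mathcal A$ the variables $(\mathcal F,\tau,u)$, from their known conditional distribution given the observed design. This leaves the conditional distribution of the returns unchanged.

On $\mathcal A$, take independent standard Gaussian matrices $G_k$ and define

$$e_k=\alpha_k^{-1}(\Sigma^k)^{-1/2}(\hat\mu^k-a^k-B^ks),\qquad X_k=(\Sigma^k)^{-1/2}\hat B^kF_k+(2\tau^2-t_k^2)^{1/2}G_k.$$

Given the design, the rows of $(\Sigma^k)^{-1/2}(\hat B^k-B^k)$ are independent $\mathcal N(0,W_k^{-1})$ vectors, independent of $\bar r^k$. Since $W_k=F_kF_k^\top/t_k^2$, we have

$$\frac{1/N_k+h_k^\top W_k^{-1}h_k}{\alpha_k^2}=\tau^2,\qquad\frac{F_k^\top W_k^{-1}h_k}{\alpha_k}=\tau^2u,\qquad F_k^\top W_k^{-1}F_k=t_k^2I.$$

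Thus the rows of $(e_k,X_k)$ are independent with covariance $\tau^2V_u$. Stack the $K$ blocks, and let $\Theta$ and $L$ have blocks $(\Sigma^k)^{-1/2}B^kF_k$ and $\pi_k\alpha_k(\Sigma^k)^{1/2}$, respectively. □

The next lemma is the core of the construction. It pairs a noisy experiment with an accurate one so that the sum of their corrected error densities is exactly spherically symmetric. For $\beta\ge1$, write $Q(X)=\beta+\|X\|_F^2$. We will often use the inequality

$$Q(X+H)^{-1}\le2\,(1+\|H\|_F^2)\,Q(X)^{-1}.\tag{4}$$

**Lemma 3** (Shrinkage and Repair). *For every $\delta>0$, there are constants $\beta\ge1$ and $\psi_0>0$, and corrections for $\mathcal E_3$ and $\mathcal E_1$, such that the respective densities $f_3$ and $f_1$ of $e+\zeta$ satisfy*

$$f_1+f_3=\phi_1+\phi_9-\psi(\Theta)\,\Delta\phi_9+\bar\gamma(\Theta)\,(\phi_{26}-\phi_1)\tag{5}$$

*for every $\Theta$, where $\psi(\Theta)\ge\psi_0/Q(\Theta)$ and $0\le\bar\gamma(\Theta)\le\delta\psi_0/Q(\Theta)$.*

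*Proof of Lemma 3.* In $\mathcal E_3$ we combine shrinkage of the type introduced by James and Stein (1961) with a small perturbation. Let $\omega$ be uniform on $\{-1,1\}^q$ and use the correction

$$\zeta_3(X,u,\omega)=g(X,u)+D(X)^{1/2}\omega,$$

where

$$g(X,u)=-\frac{Xu}{Q(X)},\qquad D(X)=\frac{37\,(Q(X)I-XX^\top)}{d\,Q(X)^2}\succeq0.$$

Put $c_0=9-37/(2d)$. This constant is positive because $d\ge3$.

Now consider $\mathcal E_1$, and denote its direction by $u'$. For $\|u\|\le1$, let $\Gamma_u=9V_u-V_{u'}$. By (3), $\frac13I\preceq\Gamma_u\preceq24I$. Let $\varrho_u(z,H)$ be the density of a $q\times(1+d)$ matrix $(J,H)$ with independent $\mathcal N(0,\Gamma_u)$ rows. Define two functions of $z\in\mathbb R^q$ that depend only on the observation $(X,u')$:

$$T(z)=\mathbb E_{u,\omega}\int\varrho_u\big(z-\zeta_3(X+H,u,\omega),\,H\big)\,dH,$$

$$T^*(z)=\phi_8(z)-c_0\int\frac{\Delta_z\varrho_0(z,H)}{Q(X+H)}\,dH.$$

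Here $u$ is a fresh uniform direction, and $\varrho_0$ is $\varrho_u$ at $u=0$. Both functions integrate to one.

The rows of $(e+J,\,X+H-\Theta)$ have covariance $9V_u$. For a uniform direction $u$, this reproduces $\mathcal E_3$. For $u=0$, it makes $e+J$ independent of $X+H$. Taking expectations in $\mathcal E_1$ therefore gives

$$\mathbb E\,T(y-e)=f_3(y),\qquad\mathbb E\,T^*(y-e)=\phi_9(y)-\psi(\Theta)\Delta\phi_9(y),\tag{6}$$

where $\psi(\Theta)=c_0\,\mathbb E\,Q(\Theta+\sqrt{18}\,G)^{-1}$ and $G$ is a standard Gaussian matrix.

Lemma 4 in the appendix shows that

$$|T^*(z)-T(z)|\le C_1Q(X)^{-3/2}\phi_{25}(z),\tag{7}$$

with $C_1$ independent of $\beta$. Set $\gamma=C_1Q(XP_{u'})^{-3/2}$, and take $\beta\ge C_1^{2/3}$ so that $\gamma\le1$. Let $\delta_0$ be the point mass at the origin. Since $Q(XP_{u'})\le Q(X)$, inequality (7) shows that

$$(1-\gamma)\,\delta_0(dz)+\big[\gamma\,\phi_{25}(z)+T^*(z)-T(z)\big]\,dz\tag{8}$$

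is a probability distribution. We draw the correction in $\mathcal E_1$ from it.

The variable $\gamma$ is independent of $e$. Writing $\bar\gamma=\mathbb E\gamma$ and using (6), we obtain

$$f_1=(1-\bar\gamma)\phi_1+\bar\gamma\,\phi_{26}+\phi_9-\psi\,\Delta\phi_9-f_3,$$

which is (5).

Jensen's inequality gives $\psi(\Theta)\ge\psi_0/Q(\Theta)$ with $\psi_0=c_0/(1+18qd)$. Inequality (4) and Lemma 5 in the appendix give

$$\bar\gamma(\Theta)\le C\,\mathbb E\,Q(\Theta P_{u'})^{-3/2}\le C\beta^{-1/2}/Q(\Theta).$$

Choosing $\beta$ large completes the proof. □

In (5), the term $-\psi\Delta\phi_9$ moves mass toward the origin, while the last term moves a much smaller amount outward. Averaging over the scale makes the first effect prevail at every radius.

**Theorem 1** (Universal Improvement). *Let Assumption 1 hold. For every context $s$, there is a forecast $\check\mu$ that dominates $\hat\mu$ along rays, provided that either*

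*(a) the covariances $\Sigma^k$ are known and $d\ge3$; or*

*(b) the covariances $\Sigma^k$ are unknown, $d\ge4$, and $N_k\ge2Kn+3d+15$ for all $k$.*

*Proof of Theorem 1.* We first prove (a). Let $h(t)=t^q\exp(-t^2/18)$. The divergence theorem gives

$$-\int_{\|y\|\le t}\Delta\phi_v(y)\,dy=c\,v^{-q/2-1}\,t^q\exp\big(-t^2/(2v)\big).$$

Combining this with $\partial_v\phi_v=\frac12\Delta\phi_v$, we find $c_1,c_2>0$ such that, for all $t>0$,

$$-\int_{\|y\|\le t}\Delta\phi_9=c_1h(t),\qquad\int_{\|y\|\le t}(\phi_1-\phi_{26})\le c_2h(t/2).\tag{9}$$

Apply Lemma 3 with $\delta=c_1/(2^{\nu+1}c_2)$.

Outside $\mathcal A$, set $\check\mu=\hat\mu$. On $\mathcal A$, set $\check\mu=\hat\mu+L\zeta$, where $\zeta$ comes from one of three mutually exclusive actions.

- With probability $3^{-\nu}/2$, put $\sigma=\tau$, apply the correction for $\mathcal E_1$ to $(X/\sigma,u)$, and multiply it by $\sigma$.
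- If $\tau\ge3$, then with probability $1/2$, put $\sigma=\tau/3$, apply the correction for $\mathcal E_3$ to $(X/\sigma,u)$, and multiply it by $\sigma$.
- Otherwise, put $\zeta=0$.

Condition on $\mathcal A$ and $\mathcal F$. The first two actions give $\sigma$ the same subprobability density $\frac12\,3^{-\nu}\nu\,\sigma^{-\nu-1}$ on $[1,\infty)$. At each $\sigma$ we may therefore apply (5) with parameter $\Theta/\sigma$. This shows that $e+\zeta$, like $e$, is spherically symmetric.

Let $\Lambda_1$ and $\Lambda_0$ be the distribution functions of $\|e+\zeta\|$ and $\|e\|$. By (5) and (9),

$$\Lambda_1(t)-\Lambda_0(t)\ge\frac{\nu\psi_0}{2\cdot3^\nu}\int_1^\infty\frac{c_1h(t/\sigma)-\delta c_2h(t/(2\sigma))}{Q(\Theta/\sigma)}\,\frac{d\sigma}{\sigma^{\nu+1}}.$$

Since $Q(\Theta/\sigma)\ge Q(\Theta/(2\sigma))$, the substitution $\sigma'=2\sigma$ gives

$$\int_1^\infty\frac{h(t/(2\sigma))}{Q(\Theta/\sigma)}\frac{d\sigma}{\sigma^{\nu+1}}\le2^\nu\int_1^\infty\frac{h(t/\sigma)}{Q(\Theta/\sigma)}\frac{d\sigma}{\sigma^{\nu+1}}.$$

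By the choice of $\delta$, we conclude that $\Lambda_1(t)>\Lambda_0(t)$ for every $t>0$ and every $\Theta$.

Let $\ell$ be bounded and ray-monotone. For a unit vector $\theta\in\mathbb R^q$, put $\ell_\theta(t)=\ell(tL\theta)$. Spherical symmetry and integration by parts give

$$\mathbb E\,\ell(Le)-\mathbb E\,\ell(L(e+\zeta))=\mathbb E_\theta\int_{(0,\infty)}(\Lambda_1-\Lambda_0)\,d\ell_\theta\ge0,$$

where $\theta$ is uniform. Equality requires $\ell_\theta$ to be constant for almost every $\theta$. As $L$ has rank $n$, this means that $\ell$ is constant on almost every ray. Averaging over $\mathcal F$ and using $\mathbb P(\mathcal A)>0$ proves (a).

For (b), the regression residuals of regime $k$ provide $N_k-d-1$ independent $\mathcal N(0,\Sigma^k)$ vectors. These are independent of the design and of $(\bar r^k,\hat B^k)$. In the proof of Lemma 2, omit all factors $(\Sigma^k)^{\pm1/2}$ and use $d$ of these vectors as the columns of $G_k$.

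We obtain the canonical experiment with $(e,X-\Theta)$ multiplied on the left by $\Sigma^{1/2}$, where $\Sigma=\operatorname{diag}(\Sigma^1,\dots,\Sigma^K)$. Stacking the unused residuals leaves at least $2q+d+14$ independent $\mathcal N(0,\Sigma)$ vectors. Lemma 6 in the appendix now replaces Lemma 3, and the argument above applies to $\Sigma^{-1/2}(e+\zeta)$. □

The forecast does not depend on $\mathcal W$ or $\mathsf c$, so the following improvements hold simultaneously.

**Corollary 1** (Out-of-sample Dominance). *Let $\check\mu$ be the forecast of Theorem 1. For all values of the unknown parameters, every problem (2) and every $x\ge0$,*

$$\mathbb P\big(R(\check\mu-\mu)>x\big)\le\mathbb P\big(R(\hat\mu-\mu)>x\big).$$

*The expected regret is strictly smaller whenever that of $\hat\mu$ is positive. Moreover, for every norm $\|\cdot\|_\circ$ and every radius $\rho>0$,*

$$\mathbb P(\|\check\mu-\mu\|_\circ\le\rho)>\mathbb P(\|\hat\mu-\mu\|_\circ\le\rho).$$

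*Proof of Corollary 1.* Apply Definition 1 to $\mathbf 1\{R>x\}$, to $R$, and to $\mathbf 1\{\|\cdot\|_\circ>\rho\}$. The first two are ray-monotone by Lemma 1. Since $R(e)\to0$ as $e\to0$, the regret can be constant on almost every ray only if it vanishes almost everywhere. □

The last inequality says that a norm-ball uncertainty set for the mean gains coverage when it is recentered at $\check\mu$. If (2) is convex, averaging the decision over the randomization gives a nonrandomized portfolio. By Jensen's inequality, that portfolio keeps the improvement in expected regret.

## 4 Limits and Size of the Improvement

Robustification with a fixed radius does not give an improvement of this kind. Take two assets and $\eta=0$, and maximize the worst-case return $\hat\mu^\top w-\rho\|w\|$ over the simplex. The empirical weight on the first asset minus its robust weight is an odd function of $\hat\mu_1-\hat\mu_2$. This function is positive on $(0,\rho)$ and zero beyond $\rho$. The error in $\hat\mu_1-\hat\mu_2$ has a symmetric, strictly unimodal density. Hence the robust portfolio has strictly larger expected regret whenever $\mu_1\ne\mu_2$.

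We next show that the threshold $d\ge3$ is exact for a single regime, and that knowledge of the distribution of the side information cannot be dropped. The proofs follow the method of Blyth (1951) and the theory of unbiased tests (Lehmann and Romano, 2005, Chapter 4).

**Theorem 2** (Impossibility). *Let $K=1$ and $N\ge d+5$, and let $\Sigma=\Sigma^1$ be known. Suppose that the expected regret of $\check\mu$ is at most that of $\hat\mu$ in every problem (2) and for all values of the unknown parameters. Then $\check\mu=\hat\mu$ almost surely if either*

*(a) $d\le2$; or*

*(b) the mean and covariance of the side information are among the unknown parameters.*

*Proof of Theorem 2.* Fix an asset $i$ and let $v$ be the $i$-th column of $\Sigma$ divided by $\Sigma_{ii}$. Restrict the coefficients to $(a,B)=v\,(a_0,b^\top)$. Then $\tilde r-v\tilde r_i$ is independent of $(\tilde r_i,\tilde s)$ and has a known distribution, so it serves only as randomization. By considering positions in asset $i$ alone and rescaling, we may assume $n=1$ and $\Sigma=1$. All sampling distributions have the same null sets, so it suffices to prove equality under one of them.

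(a) Take $\mathcal W=[-M,M]$ and $\mathsf c(w)=w^2/2$. Denote the two decisions by $\check w$ and $\hat w$. The regret of the forecast $x$ equals $\int_x^\mu(\mu-t)\mathbf 1\{|t|\le M\}\,dt$. With $e=x-\mu$ held fixed, its integral over $\mu$ is $Me^2$.

Put the prior $d\mu\,m(b)^2\,db$ on $(\mu,b)$, where $m$ is Lipschitz, has compact support and equals one on the unit ball. Let $W$ be the centered Gram matrix of the contexts and let $h=s-\bar s$. Since $W$ is Wishart with $N-1>d+3$ degrees of freedom and is independent of $h$, we have $\mathbb E\|W^{-1}h\|^2<\infty$ and $\mathbb E(\hat\mu-\mu)^2<\infty$. In particular, $\hat w$ has finite integrated regret.

Given the design, the marginal density of $(\hat\mu,\hat b)$ is $m_W(\hat b)$, where $m_W$ is the convolution of $m^2$ with $\mathcal N(0,W^{-1})$. The posterior mean of $\mu$ is

$$\hat\mu+h^\top W^{-1}\nabla\log m_W(\hat b).$$

The Bayes decision uses this posterior mean in (2). Integrating the posterior excess loss of $\hat w$ first over $\hat\mu$ shows that no rule can lower the integrated regret by more than

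$$M\,\mathbb E\int\frac{(h^\top W^{-1}\nabla m_W)^2}{m_W}\le4M\,\mathbb E\|W^{-1}h\|^2\int\|\nabla m\|^2.$$

The inequality is Cauchy–Schwarz.

For $d\le2$, the right side can be made arbitrarily small. To see this, take $m(b)=1-\log\|b\|/\log j$ on $1\le\|b\|\le j$, take $m=0$ beyond, and let $j\to\infty$. For $d=0$ the right side is zero.

On the other hand, the rule $(\check w+\hat w)/2$ improves on $\hat w$ by at least $\mathbb E(\check w-\hat w)^2/8$ at every parameter value. Hence $\check w=\hat w$ almost surely. Letting $M\to\infty$ proves (a).

(b) Let the rows of $Z$ be the historical contexts minus $s$, and let $r\in\mathbb R^N$ contain the returns. The data form an exponential family with statistics $\mathbf 1^\top r$ and $U=(Z^\top r,Z^\top\mathbf 1,Z^\top Z)$. The natural parameters range over an open set, and the one attached to $\mathbf 1^\top r$ is $\mu$.

Take $\mathcal W=\{0,1\}$ and $\mathsf c(w)=tw$, and put $Y=\check w-\hat w$. The hypothesis says that $(\mu-t)\,\mathbb EY\ge0$. At $\mu=t$, this forces $\mathbb EY=0$. Differentiating in the natural parameter $\mu$ at that point gives $\mathbb E[Y\,\mathbf 1^\top r]\ge0$.

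The statistic $U$ is complete for the subfamily $\mu=t$, so $\mathbb E[Y\mid U]=0$ there. Let $\Pi$ be the projection onto the columns of $Z$, and let $\alpha=\mathbf 1^\top(I-\Pi)\mathbf 1>0$. Then

$$\alpha(\hat\mu-t)=\mathbf 1^\top r-\big(\mathbf 1^\top\Pi r+\alpha t\big),$$

and the term in parentheses is an integrable function of $U$. It follows that $\mathbb E[Y\alpha(\hat\mu-t)]\ge0$.

Since $\hat w=\mathbf 1\{\hat\mu>t\}$ almost surely, the integrand is nonpositive. Thus $Y=0$ almost surely. This holds for every rational $t$, which proves (b). □

The event $\mathcal A$ in Theorem 1 has extremely small probability, so that construction gives only a tiny gain. The next result shows that domination along rays is compatible with a gain that does not vanish. It treats one risky asset, where no repair is needed, and combines the ideas of Brown (1990) and Hwang (1985).

**Proposition 1** (An Explicit Rule). *Let $K=n=1$, $\Sigma^1=1$, $d\ge3$ and $\tilde s\sim\mathcal N(s,I)$. Write $b$ for the slope vector and set*

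$$\check\mu=\bar r+\check b^\top(s-\bar s),\qquad\check b=\Big(1-\frac{\alpha}{\|\hat b\|^2}\Big)_+^{1/2}\hat b,\qquad\alpha=\Big(\frac{(d-2)\log2}{N}\Big)^2.$$

*Then $\mathbb E\,\ell(\check\mu-\mu)\le\mathbb E\,\ell(\hat\mu-\mu)$ for every bounded ray-monotone $\ell$ and all coefficients. If $b=0$, $N\to\infty$ and $d/N\to2/3$, then the limiting variance of $\sqrt N(\check\mu-\mu)$ is more than $7\%$ below that of $\sqrt N(\hat\mu-\mu)$.*

*Proof of Proposition 1.* Given $\hat b$, the error $\check\mu-\mu$ is centered Gaussian with variance $(1+\|\check b-b\|^2)/N$. It therefore suffices to show that $\mathbb P(\|\check b-b\|\le t)\ge\mathbb P(\|\hat b-b\|\le t)$ for all $t$. If $t\ge\|b\|$, the ball contains the origin, and the claim follows from convexity.

Let $t<\|b\|$, and consider a ray from the origin that meets the ball in the segment $[x_-,x_+]$. The points mapped into this segment form the segment $[y_-,y_+]$, where $y_\pm=(x_\pm^2+\alpha)^{1/2}$.

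The density of $\hat b$ is proportional to $(1+\|\hat b-b\|^2)^{-N/2}$. Along the ray it is proportional to $f(y)=(A+(y-x_0)^2)^{-N/2}$, where $A\ge1$ and $x_0=(x_-+x_+)/2$. Moreover,

$$\frac{d}{d\alpha}\int_{y_-}^{y_+}y^{d-1}f(y)\,dy=\tfrac12\big(y_+^{d-2}f(y_+)-y_-^{d-2}f(y_-)\big).$$

The function $\log(A+x^2)$ is $1$-Lipschitz both in $|x|$ and in $x^2$. We also have $0\le y_++y_--2x_0\le2\alpha/y_-$ and $y_-\ge\sqrt\alpha$. Hence

$$\log\frac{f(y_-)}{f(y_+)}\le\frac{N\alpha}{y_-}\min\{1,y_+-y_-\}\le N\sqrt\alpha\,\min\Big\{1,\frac{y_+}{y_-}-1\Big\}\le(d-2)\log\frac{y_+}{y_-}$$

for every $\alpha$ up to the stated value. The derivative is thus nonnegative, and integrating over rays proves the first claim.

For the second claim, $\|\hat b\|^2\to2$ in probability and $\alpha\to\frac49\log^22>0.21$. The limiting variance falls from $3$ to less than $2.79$. □

## 5 Conclusion

With three or more side-information variables of known distribution, one forecast improves the empirical contextual portfolio for all constraints and all levels of risk aversion at once. The improvement holds in finite samples and in first-order stochastic dominance. For a single regime, the threshold of three is exact.

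Our results assume that past regimes are recorded, and they treat the risk term in the objective as given. They do not cover latent historical regimes, an estimated risk matrix, or unknown covariances with $d=3$. The largest achievable gain with several assets also remains open.

## References

Amitabh Basu, Tu Nguyen, and Ao Sun. Admissibility of solution estimators for stochastic optimization. *SIAM Journal on Mathematics of Data Science*, 3(1):31–51, 2021.

Colin R. Blyth. On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics*, 22(1):22–42, 1951.

Lawrence D. Brown. An ancillarity paradox which appears in multiple linear regression. *The Annals of Statistics*, 18(2):471–493, 1990.

Danial Davarnia and Gérard Cornuéjols. From estimation to optimization via shrinkage. *Operations Research Letters*, 45(6):642–646, 2017.

Adam N. Elmachtoub, Henry Lam, Haofeng Zhang, and Yunfan Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. *arXiv preprint arXiv:2304.06833*, 2023.

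Jiunn T. Hwang. Universal domination and stochastic domination: Estimation simultaneously under a broad class of loss functions. *The Annals of Statistics*, 13(1):295–314, 1985.

W. James and Charles Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 361–379, 1961.

Raymond Kan and Guofu Zhou. Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis*, 42(3):621–656, 2007.

Henry Lam. On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. *arXiv preprint arXiv:2105.13419*, 2021.

Henry Lam and Tianyu Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. *arXiv preprint arXiv:2608.04312*, 2026.

Erich L. Lehmann and Joseph P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

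Yijie Wang, Ling Dai, Grani A. Hanasusanto, and Chin Pang Ho. Robust contextual portfolio optimization with Gaussian mixture models. Manuscript.

YoungChul Yoon, Ling Dai, Grani A. Hanasusanto, Chin Pang Ho, and Yijie Wang. Data-driven contextual optimization with Gaussian mixtures: Flow-based generalization, robust models, and multistage extensions. *arXiv preprint arXiv:2509.14557*, 2025.

## Appendix A: Proofs of Auxiliary Results

**Lemma 4.** *Inequality (7) holds with a constant $C_1$ that depends only on $q$ and $d$.*

*Proof of Lemma 4.* Write $Q=Q(X)$. We use $\approx$ for equality up to an error of at most $CQ^{-3/2}\phi_{25}(z)$, uniformly in $\beta\ge1$. We show that $T$ and $T^*$ both satisfy $T,T^*\approx\phi_8-c_0Q^{-1}\Delta\phi_8$.

Direct differentiation gives three bounds:

- $\|\zeta_3\|\le CQ^{-1/2}\le C$;
- the second derivatives of $g$ in $X$ are at most $CQ^{-3/2}$;
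- the first derivatives of $gg^\top+D$ and of $Q^{-1}$ are at most $CQ^{-3/2}$.

By (4), these bounds hold on the segment from $X$ to $X+H$, up to a polynomial factor in $\|H\|_F$.

Recall that $\frac13I\preceq\Gamma_u\preceq24I$. Therefore any derivative of $\varrho_u$ of order at most three, shifted by a bounded vector and multiplied by such a polynomial, is at most $C\exp(-(\|z\|^2+\|H\|_F^2)/50)$. The integral of this bound over $H$ is $C\phi_{25}(z)$.

In $T^*$, we may thus replace $Q(X+H)^{-1}$ by $Q^{-1}$. Since $\int\varrho_u\,dH=\phi_8$, this proves the claim for $T^*$.

In $T$, expand $\varrho_u$ to second order in the shift $\zeta_3$ and average over $\omega$. Then expand the coefficients about $X$. With $g'$ denoting the derivative of $g$ in $X$, we get

$$T\approx\mathbb E_u\int\Big[\varrho_u-(g+g'[H])^\top\nabla_z\varrho_u+\tfrac12\big\langle gg^\top+D,\nabla_z^2\varrho_u\big\rangle\Big]\,dH,$$

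where $g$, $g'$ and $D$ are evaluated at $X$.

The first row of $\Gamma_u$ is $(8,(9u-u')^\top)$, so Gaussian regression gives

$$\int H\varrho_u(z,H)\,dH=\tfrac18\,\phi_8(z)\,z\,(9u-u')^\top=-\nabla\phi_8(z)\,(9u-u')^\top.$$

The term $g^\top\nabla\phi_8$ and the term containing $u'$ are odd in $u$, so they average to zero. For the remaining terms, note that

$$g'[yu^\top]=\Big(-\frac IQ+\frac{2Xuu^\top X^\top}{Q^2}\Big)y\quad\text{for all }y\in\mathbb R^q,\qquad\mathbb E\,uu^\top=\frac Id.$$

Hence $T\approx\phi_8+\langle M,\nabla^2\phi_8\rangle$, where

$$M=9\Big(-\frac IQ+\frac{2XX^\top}{dQ^2}\Big)+\frac12\Big(\frac{XX^\top}{dQ^2}+D\Big)=-\frac{c_0}{Q}\,I.$$

This proves the claim for $T$. □

**Lemma 5.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. If $d\ge3$, then $\mathbb E\,Q(XP_u)^{-3/2}\le C\beta^{-1/2}/Q(X)$. If $d\ge4$ and $0<a\le5/4$, then $\mathbb E\,Q(XP_u)^{-a}\le C\,Q(X)^{-a}$.*

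*Proof of Lemma 5.* Let $x=\|X\|_F^2$. Summing over the rows of $X$ shows that $\|XP_u\|_F^2$ is a convex combination of random variables distributed as $x(1-u_1^2)$. By convexity, for every $a>0$,

$$\mathbb E\,Q(XP_u)^{-a}\le\mathbb E\big(\beta+x(1-u_1^2)\big)^{-a}.$$

The density of $u_1$ is proportional to $(1-u_1^2)^{(d-3)/2}$, which is bounded for $d\ge3$. For $a=3/2$, the right side is therefore at most

$$C\int_0^1(\beta+xt)^{-3/2}\,dt\le C\min\{\beta^{-3/2},\,2\beta^{-1/2}x^{-1}\}.$$

This gives the first claim. For the second, the right side is at most $Q(X)^{-a}\,\mathbb E(1-u_1^2)^{-5/4}$, and this expectation is finite for $d\ge4$. □

**Lemma 6.** *Let $d\ge4$. Suppose that $(e,X-\Theta)$ in the canonical experiments is multiplied on the left by $\Sigma^{1/2}$, where $\Sigma\succ0$ is unknown. Suppose also that corrections may use $2q+d+14$ further independent $\mathcal N(0,\Sigma)$ vectors. Then Lemma 3 holds for the densities of $\Sigma^{-1/2}(e+\zeta)$, with $\Sigma^{-1/2}\Theta$ in place of $\Theta$.*

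*Proof of Lemma 6.* Use $q$ of the vectors to form a Wishart matrix $S$, and $q+13$ of them to form a Wishart matrix $S'$. Let the remaining $d+1$ vectors be the columns of $G$, and put $U=S'+GG^\top$.

Write $\det_+$ for the determinant on positive definite matrices, extended by zero. The Wishart density shows that, given $(S,U)$, the matrix $G$ has density proportional to $\det_+(U-GG^\top)^6$. This density does not involve $\Sigma$.

Fix $0<\epsilon\le\kappa\le1$. Let $\|X\|_S^2=\operatorname{tr}(X^\top S^{-1}X)$ and define

$$Q_S(X)=\beta+\|X\|_S^2,\qquad Q_{S,u}(X)=\beta+\|XP_u\|_S^2+\kappa\|Xu\|_S^2,\qquad\lambda(X)=\mathbb E_u\,Q_{S,u}(X)^{-1}.$$

Note that $\kappa Q_S\le Q_{S,u}\le Q_S$. In $\mathcal E_3$, use the correction $g(X,u)=-\epsilon Xu/Q_{S,u}(X)$ with probability

$$\chi=\frac{\det(S)^3\,{\det}_+(S'-S)^3}{\det(S')^6}\in[0,1],$$

and use zero otherwise.

In $\mathcal E_1$, let $\varrho_\Gamma(z,H)$ be $\chi$ times the conditional density of $(J,H)=G\Gamma^{1/2}$ given $(S,U)$. Let $\Gamma_u$ be as in Lemma 3, and let $\Gamma(v)=\operatorname{diag}(v,18I)-V_{u'}$. Define

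$$T(z)=\mathbb E_u\int\big[\varrho_{\Gamma_u}(z-g(X+H,u),H)-\varrho_{\Gamma_u}(z,H)\big]\,dH,$$

$$T^*(z)=-18\epsilon\,\partial_v\Big|_{v=9}\int\lambda(X+H)\,\varrho_{\Gamma(v)}(z,H)\,dH.$$

Both functions integrate to zero. For $T^*$, this holds because the conditional law of $G$ is invariant under right rotations, so the conditional law of $(H,S')$ does not depend on $v$.

Let $\vartheta$ be the conditional density, given $U$, of five times the first column of $G$. The whole construction is equivariant under invertible linear maps of $\mathbb R^q$. We may therefore take $U=I$ when proving pointwise bounds, and $\Sigma=I$ when computing expectations.

*Pointwise bounds.* With $U=I$ and $M=(z,H)$,

$$\varrho_\Gamma(M)=c\,\det(\Gamma)^{-q/2}\det(S)^3\,{\det}_+\big(I-S-M\Gamma^{-1}M^\top\big)^3.$$

This vanishes unless $S\prec I$, in which case $\|\cdot\|_F\le\|\cdot\|_S$. For the matrices $\Gamma$ in use, it is twice continuously differentiable in $(M,\Gamma)$. It and its derivatives are at most $C\det(S)^3\le C\|S^{-1}\|^{-3}$. For $\Gamma_u$ and $\Gamma(9)$, its support satisfies $\|z\|^2\le8$ and $\|H\|_S\le C\|S^{-1}\|^{1/2}$. Since $\|g\|_S\le1$, both $T$ and $T^*$ vanish for $\|z\|>4$.

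Completing the square in $M\Gamma^{-1}M^\top$ shows that $\int\varrho_\Gamma\,dH$ is a scale family in $z$, with scale $\Gamma_{11}^{1/2}$. Let $\bar\varrho$ be its member with $\Gamma_{11}=8$. The same decomposition gives

$$\int H\varrho_{\Gamma_u}\,dH=\tfrac18\,\bar\varrho(z)\,z\,(9u-u')^\top,\qquad\partial_v\Big|_{v=9}\int\varrho_{\Gamma(v)}\,dH=-\tfrac1{16}\operatorname{div}(z\bar\varrho).$$

In the norm $\|\cdot\|_S$, the $j$-th derivative of $g$ is at most $C_\kappa\epsilon\,Q_S^{-(1+j)/2}$ for $j\le2$, and the derivative of $\lambda$ is at most $C_\kappa Q_S^{-3/2}$. Here $C_\kappa$ may also depend on $\kappa$.

Expand $\varrho_{\Gamma_u}$ to first order in the shift $g$, linearize $g$ about $X$, and replace $\lambda(X+H)$ by $\lambda(X)$. By (4) in the norm $\|\cdot\|_S$, the remainders carry at most five powers of $1+\|H\|_S$. The factor $\|S^{-1}\|^{-3}$ absorbs them. Terms that are odd in $u$ vanish as in Lemma 4. Up to errors of at most $C_\kappa\epsilon(\epsilon+\beta^{-1/2})/Q_S(X)$, we obtain

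$$T=-\tfrac98\operatorname{div}\big(\bar\varrho\;\mathbb E_u\,g'[zu^\top]\big),\qquad T^*=\tfrac98\,\epsilon\,\lambda(X)\operatorname{div}(z\bar\varrho),$$

where

$$g'[zu^\top]=-\frac{\epsilon z}{Q_{S,u}}+\frac{2\epsilon\kappa\,Xu\,(Xu)^\top S^{-1}z}{Q_{S,u}^2}.$$

The first summand reproduces $T^*$. By Lemma 5 applied to $S^{-1/2}X$, the second contributes at most

$$C\epsilon\,\mathbb E_u\frac{\kappa\|Xu\|_S^2}{Q_{S,u}^2}\le C\epsilon\,\big(\kappa Q_S(X)\big)^{1/4}\,\mathbb E_u\,Q_S(XP_u)^{-5/4}\le\frac{C\epsilon\kappa^{1/4}}{Q_S(X)}.$$

The first inequality uses $y\le y^{1/4}$ for $y=\kappa\|Xu\|_S^2/Q_{S,u}\le1$.

The density $\vartheta$ is proportional to $(1-\|z\|^2/25)_+^{6+d/2}$, so it is bounded below on $\|z\|\le4$. Consequently $|T^*-T|\le\gamma\vartheta$, where

$$\gamma=\frac{\epsilon\delta'}{Q_S(XP_{u'})},\qquad\delta'=C\kappa^{1/4}+C_\kappa(\epsilon+\beta^{-1/2}).$$

We can make $\delta'$ arbitrarily small by choosing first $\kappa$ and then $\epsilon$ and $\beta$. Once $\delta'\le1$, formula (8) with $\vartheta$ in place of $\phi_{25}$ defines a correction for $\mathcal E_1$.

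*Expectations.* Take $\Sigma=I$. Under $\Gamma_u$, the tuple $(e+J,X+H,S,S')$ reproduces $\mathcal E_3$. Under $\Gamma(v)$, the vector $e+J$ has density $\phi_v$ and is independent of $(X+H,S,S')$. Therefore

$$\mathbb E\,T(y-e)=f_3(y)-\phi_9(y),\qquad\mathbb E\,T^*(y-e)=-\psi(\Theta)\Delta\phi_9(y),$$

where $\psi(\Theta)=9\epsilon\,\mathbb E[\chi\,\lambda(\Theta+\sqrt{18}\,G_0)]$ and $G_0$ is an independent standard Gaussian matrix. The uniform bounds above justify differentiating in $v$ under the expectation.

The variable $\gamma$ is independent of $(e,U)$, and $\mathbb E\,\vartheta=\phi_{25}$. Hence (5) holds with $\bar\gamma=\mathbb E\gamma$.

Finally, $Q/(1+\|S\|)\le Q_S\le(1+\|S^{-1}\|)\,Q$. Since $\lambda\ge1/Q_S$, Jensen's inequality gives $\psi(\Theta)\ge c\epsilon/Q(\Theta)$. Inequality (4) and Lemma 5 give $\bar\gamma(\Theta)\le C\epsilon\delta'/Q(\Theta)$. The constants do not depend on $\kappa$, $\epsilon$ or $\beta$. Taking $\psi_0=c\epsilon$ and $\delta'$ small completes the proof. □
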